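# The Price of Greedy Compression in Byzantine-Robust Learning: Tight Complexity of Compressed Momentum Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract**—Error feedback with momentum allows training on compressed stochastic gradients while some workers are Byzantine. The known analysis of the resulting method, Byz-EF21-SGDM, bounds its error by $18\kappa G^2$ plus a vanishing part whose leading term does not depend on the compressor. Here $\kappa$ measures the robustness of the aggregation rule and $G$ the data heterogeneity. We determine how far this result can be improved. The constant 18 can be lowered to 1, and with the trimmed mean no algorithm has a smaller limit. With $\mathrm{Top}_k$ compression in dimension $d$, however, getting within $\varepsilon^2$ of this limit multiplies the compression cost by $1+\sqrt\kappa G/\varepsilon$. The full-gradient complexity grows from $\varepsilon^{-2}$ to $\varepsilon^{-3}$, and the leading stochastic term acquires a summand $\sqrt{\kappa d/k}\,G\sigma/\varepsilon^4$, where $\sigma$ is the noise level. We prove matching upper and lower bounds, the latter for all step-sizes and momentum coefficients. The extra factor disappears with $\mathrm{Rand}_k$. Under attack, $\mathrm{Top}_k$ is therefore polynomially slower in the worst case than $\mathrm{Rand}_k$, although it compresses every vector at least as accurately.

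**Index Terms**—Distributed machine learning, Byzantine robustness, communication compression, error feedback, lower bounds.

## I. Introduction

Training data are often spread over machines that cannot pool them. A server that coordinates these machines faces two obstacles: some workers may send false messages, and the links may be too slow for dense gradients. Robust aggregation addresses the first, and compression with error feedback addresses the second.

Liu, Li, Yi and Johansson [1] combined both with Polyak momentum. Their method, Byz-EF21-SGDM, uses one sample per round and accepts biased compressors such as $\mathrm{Top}_k$. They proved that its expected squared gradient norm after $T$ rounds is at most $18\kappa G^2+O(T^{-1/2})$, and their leading term does not involve the compression ratio $\alpha$. An error of order $\kappa G^2$ is unavoidable [2], [3], so compression appears to be asymptotically free.

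Such a bound stops describing the convergence rate once its vanishing part is smaller than the slack in its constant. We identify the true limit and the true rate of approach. The rate contains a term that needs Byzantine workers, heterogeneity, noise and greedy compression to be present together.

### A. Related Works

*1) Byzantine-robust distributed learning:* Worker momentum reduces the noise in which attackers can hide [4], but heterogeneity leaves a permanent error [2], [3]. Shi et al. [6] separate this error from the vanishing one and bound both from below. Ruan et al. [7] give order-tight errors for robust SGD with and without momentum. These works do not treat compression. Our examples borrow the mimic attack from [2] and rare-spike noise from [4].

*2) Error feedback:* The rate of classical error feedback has a heterogeneity term $G/(\alpha\varepsilon^3)$ [10, Table 1], which EF21 [8] avoids. Fatkhullin et al. [9] showed that noise can make EF21 with $\mathrm{Top}_1$ fail, and repaired it with momentum. Their counterexample is the closest precedent for Section IV. Huang et al. [11] proved an $\Omega(1/(\alpha\varepsilon^2))$ bound using a random compressor, and Thomsen et al. [12] give tight contraction rates for error feedback. None of these works has Byzantine workers.

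*3) Byzantine-robust learning under compression:* Byz-EF21 [13] treats full gradients. After [1], Byz-DM21 and Byz-VR-DM21 [14] added a second momentum, and RoSDHB [15] used shared random masks. All of these analyses lose at least a constant factor in the limiting error, which hides the effect studied here.

### B. Main Contributions

*1) The exact size of the neighborhood:* We show that Byz-EF21-SGDM converges to $\kappa G^2$ with any contractive compressor.

*2) Tight complexity with $\mathrm{Top}_k$:* With the trimmed mean, we determine the number of rounds needed to reach $\kappa G^2+\varepsilon^2$ up to absolute constants. The compression terms are necessary for every optimal aggregation rule. The attackers in our examples only poison their data, so rejecting dense messages does not stop them.

*3) A separation between $\mathrm{Top}_k$ and $\mathrm{Rand}_k$:* In the same algorithm and with the same $k$, $\mathrm{Rand}_k$ avoids both new terms (Table I).

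The lower bounds concern this algorithm with constant parameters and its uniformly sampled output. They are not bounds for all protocols. The new terms matter when $\varepsilon<\sqrt\kappa G$.

Section II fixes the setting, Section III states the results, Section IV works out the main example, and Section V concludes.

**TABLE I.** Limiting accuracy, and rounds needed to come within $\varepsilon^2$ of it, for $\kappa\le1$. Smoothness and initialization factors are omitted. The last two rows use the trimmed mean.

| Method | Compressor | Accuracy | Full gradients | Leading stochastic term |
|---|---|---|---|---|
| Byz-EF21-SGDM [1] | contractive | $18\kappa G^2$ | $O(\frac1{\alpha\varepsilon^2})$ | $O(\frac{\kappa\sigma^2}{\varepsilon^4})$ |
| Byz-DM21 [14] | contractive | $32\kappa G^2$ | $O(\frac1{\alpha\varepsilon^2})$ | $O(\frac{\sigma^2}{\varepsilon^4})$ |
| RoSDHB [15] | shared $\mathrm{Rand}_k$ | $216\kappa G^2$ | $O(\frac1{\alpha\varepsilon^2})$ | – |
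| Byz-EF21-SGDM (this work) | $\mathrm{Top}_k$ | $\kappa G^2$ | $\Theta(\frac1{\alpha\varepsilon^2}+\frac{\sqrt\kappa G}{\alpha\varepsilon^3})$ | $\Theta(\frac{\kappa\sigma^2+\sqrt{\kappa/\alpha}\,G\sigma}{\varepsilon^4})$ |
| Byz-EF21-SGDM (this work) | $\mathrm{Rand}_k$ | $\kappa G^2$ | $O(\frac1{\alpha\varepsilon^2})$ | $O(\frac{\kappa\sigma^2}{\varepsilon^4})$ |

## II. Problem Statement and Preliminaries

A server is connected to $n$ workers, of which $1\le f<n/2$ are Byzantine. Byzantine workers know everything except future random draws. The honest set $\mathcal H$ has size $h=n-f$, and worker $i\in\mathcal H$ has loss $\mathcal L_i(x)=\mathbb E\,\ell_i(x,\xi_i)$ on $\mathbb R^d$. The goal is a point $\hat x$ with small $\mathbb E\|\nabla\mathcal L_{\mathcal H}(\hat x)\|^2$, where $\mathcal L_{\mathcal H}=h^{-1}\sum_{i\in\mathcal H}\mathcal L_i$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants.

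*a) Robust aggregation:*

**Definition 1** ($(f,\kappa)$-robustness [3]). A rule $F$ is $(f,\kappa)$-robust if, for all inputs and all $S\subseteq[n]$ of size $h$,
$$\|F(g_1,\dots,g_n)-\bar g_S\|^2\le\frac\kappa h\sum_{i\in S}\|g_i-\bar g_S\|^2,\qquad \bar g_S=\frac1h\sum_{i\in S}g_i .$$

Every such rule has $\kappa\ge\kappa_\star:=f/(n-2f)$ [3]. We call a rule *optimal* if it is $(f,\kappa_\star)$-robust.

The coordinate-wise trimmed mean (CWTM) [5], which discards the $f$ smallest and $f$ largest values of each coordinate, is optimal. To see this, fix a coordinate and let $y_1\le\dots\le y_h$ be the values in $S$. For $f<j\le h$, the $j$-th smallest of all $n$ values lies in $[y_{j-f},y_j]$. The trimmed mean therefore lies between the means of two subsets of $S$ of size $h-f$. If such a mean differs from the mean of $S$ by $\delta$, the variance of $S$ is at least $\delta^2(h-f)/f$. Summing over coordinates gives the claim.

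*b) Communication compression:*

**Definition 2** (Contractive compressors). A possibly random map $\mathcal C$ is $\alpha$-contractive, with $\alpha\in(0,1]$, if $\mathbb E\|\mathcal C(z)-z\|^2\le(1-\alpha)\|z\|^2$ for all $z$.

$\mathrm{Top}_k$ keeps the $k$ entries of largest magnitude, breaking ties by a fixed deterministic rule. $\mathrm{Rand}_k$ keeps $k$ uniformly random entries without rescaling. Its masks are fresh in each round and may be shared among workers. Both compressors have $\alpha=k/d$.

## III. Convergence to the Smallest Neighborhood

### A. Algorithm description

We study the method of [1] without modification.

> **Algorithm 1** Byz-EF21-SGDM
>
> **Input:** $x^0$, step-size $\gamma>0$, momentum coefficient $\eta\in(0,1]$, rule $F$, number of rounds $T$.
>
> **Initialization:** each honest worker sets $v_i^0=g_i^0=\nabla\ell_i(x^0,\xi_i^0)$. Every worker sends $g_i^0$ uncompressed.
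>
> **For** $t=0,\dots,T-1$:
> 1. The server computes $u^t=F(g_1^t,\dots,g_n^t)$ and broadcasts $x^{t+1}=x^t-\gamma u^t$.
> 2. Each honest worker sets $v_i^{t+1}=(1-\eta)v_i^t+\eta\nabla\ell_i(x^{t+1},\xi_i^{t+1})$ and sends $\mathcal C(v_i^{t+1}-g_i^t)$.
> 3. Worker $i$ and the server add this message to $g_i^t$ to obtain $g_i^{t+1}$.
>
> **Output:** $\hat x$ drawn uniformly from $x^0,\dots,x^{T-1}$.

We call $g_i^t$ the *state* of worker $i$ and $v_i^t-g_i^{t-1}$ its *residual* in round $t$. $\mathrm{Top}_k$ *refreshes* the $k$ coordinates with the largest absolute residual: it overwrites them with the current momentum.

### B. Rate of convergence

We use the assumptions of [1], with one constant for both of its smoothness parameters.

**Assumption 1** (Smoothness). Each honest $\mathcal L_i$ is $L_i$-smooth, $h^{-1}\sum_{i\in\mathcal H} L_i^2\le L^2$, and $\mathcal L_{\mathcal H}(x^0)-\inf\mathcal L_{\mathcal H}\le\Delta$.

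**Assumption 2** (Bounded heterogeneity). For all $x$, $h^{-1}\sum_{i\in\mathcal H}\|\nabla\mathcal L_i(x)-\nabla\mathcal L_{\mathcal H}(x)\|^2\le G^2$.

**Assumption 3** (Bounded variance). Honest stochastic gradients are unbiased with variance at most $\sigma^2$. Samples are independent across workers and rounds.

**Theorem 1.** *There are absolute constants $r,C>0$ with the following property. Let Assumptions 1–3 hold, let $F$ be $(f,\kappa)$-robust, and take $\eta\le\alpha/\sqrt{1+\kappa}$ and $\gamma=r\eta/L$. Put*
$$b=\sqrt\kappa\,G,\qquad Q=\frac{L\Delta+\sigma^2+b^2}{\eta T}+\kappa\eta\sigma^2+\frac{\eta^2\sigma^2}{\alpha}.$$

*(i) With any $\alpha$-contractive compressor,*
$$\mathbb E\|\nabla\mathcal L_{\mathcal H}(\hat x)\|^2\le \kappa G^2+C(1+\kappa)\Big(Q+\frac{b\eta\sigma}{\sqrt\alpha}+\frac{b^2\eta^2}{\alpha^2}\Big).$$

*(ii) With $\mathrm{Rand}_k$, $\ \mathbb E\|\nabla\mathcal L_{\mathcal H}(\hat x)\|^2\le\kappa G^2+C(1+\kappa)Q$.*

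The proof is in Appendix A. For the rest of the main text, $\kappa=\kappa_\star$ and $b=\sqrt{\kappa_\star}G$.

**Remark 1.** When $b^2\le2L\Delta$, no algorithm guarantees an error below $b^2$. This is the indistinguishability argument of [2], [3] with exact constants. In one dimension, give $n-2f$ workers the loss $Lx^2/2$, and give two groups of $f$ workers the losses $Lx^2/2\pm(h/f)bx$. Either group may be Byzantine. The two possible errors $(L\hat x\pm b)^2$ average to at least $b^2$.

### C. Matching lower bound

Fix $F,\mathcal C,\gamma,\eta$ and $T$. The *worst-case excess* is
$$\mathcal E=\sup\ \mathbb E\|\nabla\mathcal L_{\mathcal H}(\hat x)\|^2-\kappa_\star G^2,$$
where the supremum is over all attacks and all problems on $\mathbb R^d$ that satisfy Assumptions 1–3.

**Theorem 2.** *Let $F$ be any optimal rule, let $\mathcal C=\mathrm{Top}_k$ with $d\ge20k$, and let $b^2\le L\Delta/4$. If $\sigma>0$, assume also $k\ge\ln(nT)$. For all $\gamma>0$ and $\eta\in(0,1]$, with $\rho=\min\{\gamma L,\eta\}$,*
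$$\mathcal E\gtrsim\min\Big\{L\Delta,\ \frac{L\Delta}{\rho T}+\frac{L\Delta}{\alpha T}+\frac b\alpha\sqrt{\frac{\rho L\Delta}{T}}+\frac{b\eta\sigma}{\sqrt\alpha}+\frac{\eta^2\sigma^2}{\alpha}\Big\}.\tag{1}$$
*If $F$ is CWTM and $f\le n/3$, the term $\kappa_\star\eta\sigma^2$ can be added to the sum.*

The proof is in Appendix B. Let $T(\varepsilon)$ be the least $T$ for which some pair $(\gamma,\eta)$ gives $\mathcal E\le\varepsilon^2$.

**Corollary 1.** *Let $F$ be CWTM, $f\le n/3$, $d\ge20k$, $\sigma^2\le L\Delta$, $b^2\le L\Delta/4$, and $\varepsilon^2\le cL\Delta$ for a small absolute constant $c$. Define*
$$T_\star=\frac{L\Delta}{\varepsilon^2}\left[\Big(1+\frac{\sqrt{\kappa_\star}G}{\varepsilon}\Big)\Big(\frac1\alpha+\frac{\sigma}{\sqrt\alpha\,\varepsilon}\Big)+\frac{\kappa_\star\sigma^2}{\varepsilon^2}\right],$$
*and assume $k\ge\ln(nT_\star)$ if $\sigma>0$. With $\mathrm{Top}_k$, $T(\varepsilon)=\Theta(T_\star)$. With $\mathrm{Rand}_k$, $T(\varepsilon)$ is at most a constant times the same expression without the factor $1+\sqrt{\kappa_\star}G/\varepsilon$.*

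*Proof.* In Theorem 1(i), take $\eta$ to be a small constant times $L\Delta/(\varepsilon^2T_\star)$ and $T$ a large constant times $T_\star$. The same choice with the smaller expression works in Theorem 1(ii).

Conversely, suppose $\mathcal E\le\varepsilon^2$ with $T\le T_\star$. Then every summand in Theorem 2 is $O(\varepsilon^2)$. The first gives $\eta\ge\rho\gtrsim L\Delta/(\varepsilon^2T)$. Substituting this into the other five gives the five terms of $T_\star$. ∎

The coefficient of $L\Delta/\varepsilon^4$ is thus of order $\kappa_\star\sigma^2+\sqrt{\kappa_\star d/k}\,G\sigma$ for $\mathrm{Top}_k$, and at most of order $\kappa_\star\sigma^2$ for $\mathrm{Rand}_k$. Their ratio is $\Omega\big(\frac G\sigma\sqrt{\frac{nd}{fk}}\big)$.

**Corollary 2.** *In the setting of Corollary 1, let $\sigma=0$ and $\varepsilon\le\sqrt{\kappa_\star}G$. Then*
$$T(\varepsilon)=\Theta\Big(\frac{L\Delta\sqrt{\kappa_\star}G}{\alpha\varepsilon^3}\Big)\ \text{with }\mathrm{Top}_k,\qquad T(\varepsilon)=O\Big(\frac{L\Delta}{\alpha\varepsilon^2}\Big)\ \text{with }\mathrm{Rand}_k .$$

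**Remark 2.** The heterogeneity term of classical error feedback therefore returns under attack, with $\sqrt{\kappa_\star}G$ in place of $G$. For $\sigma=0$, our proof of (1) works for every $(f,\kappa)$-robust rule with finite $\kappa$. It also covers Byz-EF21 [13] with uncompressed broadcasts, which is the case $\eta=1$, and Byz-VR-DM21 [14], which coincides with Algorithm 1 when $\sigma=0$.

## IV. A Worked Example

### A. Why a bias is expensive

All our examples start at $x^0=0$ and are built from an $L$-smooth function $\phi$ and a unit vector $e$. A group of $n-2f$ honest *core* workers holds $\phi$. The other $f$ honest workers hold $\phi(x)+(h/f)b\langle e,x\rangle$. The heterogeneity equals $G^2$ everywhere, $\mathcal L_{\mathcal H}(x)=\phi(x)+b\langle e,x\rangle$, and
$$\|\nabla\mathcal L_{\mathcal H}(x)\|^2-b^2=\|\nabla\phi(x)\|^2+2b\langle e,\nabla\phi(x)\rangle.\tag{2}$$

A zero-mean error of size $D$ therefore costs $D^2$, whereas a persistent error along $e$ costs an additional $2bD$. $\mathrm{Top}_k$ produces persistent errors because busy coordinates can keep all the others from being refreshed.

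### B. Noise that hides the gradient

For $D>0$, define the convex function $H_D$ by $H_D(0)=0$ and $H_D'(y)=\min\{Ly-D,\,D\}$.

**Proposition 1.** *In the setting of Theorem 2 with $\sigma>0$, let $D=\min\{\eta\sigma/(8\sqrt\alpha),\sqrt{L\Delta}/2\}$. Then*
$$\mathcal E\ge2bD+D^2-\frac{6L\Delta}{\rho T}.$$

*Proof.* Let $J$ be a set of $8k$ coordinates, and let $e$ be the normalized indicator of the remaining $d-8k>d/2$ coordinates. Take $\phi(x)=H_D(\langle e,x\rangle)$. The initial gap of $\mathcal L_{\mathcal H}$ is $(b-D)^2/(2L)\le\Delta$.

Core gradients carry independent additive noise $\pm\sigma/\sqrt{8k}$, with fair signs, in each coordinate of $J$. Byzantine workers run Algorithm 1 on the linear loss $-(D+M)\langle e,x\rangle$, where $M=\kappa_\star\sigma^2h/(fD)$. Their states are constant.

Given the past, a core residual in $J$ is a fixed number plus $\pm\eta\sigma/\sqrt{8k}$. Its magnitude is thus at least $\eta\sigma/\sqrt{8k}$ with probability at least $1/2$, independently across $J$. By Hoeffding's inequality, fewer than $k$ coordinates reach this magnitude with probability at most $\exp(-9k/4)\le(nT)^{-2}$. Hence, with probability at least $1-1/T$, every core worker has $k$ such coordinates in every round. We work on this event.

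We claim that each core state stays equal to $-De$ outside $J$, and that $\langle e,x^t\rangle\ge\gamma Dt/2$. Both hold at $t=0$. Suppose they hold up to $t$, and apply Definition 1 to the set of core and Byzantine workers. Its mean along $e$ is $-D-fM/h$. Its variance is at most $f(h-f)M^2/h^2+\sigma^2$. Therefore
$$\langle e,u^t\rangle\le-D-\frac{fM}h+\sqrt{\frac{f^2M^2}{h^2}+\kappa_\star\sigma^2}\le-\frac D2,$$
which proves the second claim at $t+1$.

All values of $H_D'$ seen so far now lie in $[-D,D]$. So every core residual outside $J$ has magnitude at most
$$\frac{2D}{\sqrt{d-8k}}<\frac{\eta\sigma}{\sqrt{8k}}.$$
None of these coordinates is refreshed, which proves the first claim.

For $t\ge4/(\gamma L)$ we obtain $\nabla\mathcal L_{\mathcal H}(x^t)=(b+D)e$. This excludes at most $5/\rho$ iterates, so the expected error is at least $(1-6/(\rho T))(b+D)^2$. Finally, $(b+D)^2\le L\Delta$. ∎

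The loss in this example is convex and does not depend on the noisy coordinates. The noise merely occupies the $k$ slots while the server follows a stale direction uphill.

## V. Conclusion

Byz-EF21-SGDM reaches the best accuracy available to any Byzantine-robust method. With $\mathrm{Top}_k$, approaching that accuracy multiplies the compression cost by exactly the order $1+\sqrt\kappa G/\varepsilon$, however the two parameters are tuned. $\mathrm{Rand}_k$ avoids this factor, so the contraction parameter alone does not determine how a compressor performs under attack. We leave open the sharp dependence on $\kappa$ as $f/n\to1/2$, and the corresponding rates for double momentum and time-varying parameters.

## Appendix A: Proof of Theorem 1

For a family $\mathbf a=(a_i)_{i\in\mathcal H}$, let $\bar a$ be its mean and $\tilde{\mathbf a}=(a_i-\bar a)_i$ its centered part. Set $\|\mathbf a\|^2=h^{-1}\sum_i\|a_i\|^2=\|\bar a\|^2+\|\tilde{\mathbf a}\|^2$. For sequences, write $\langle a,a'\rangle_T=T^{-1}\sum_{t<T}\mathbb E\langle a^t,a'^t\rangle$, with norm $\|\cdot\|_T$.

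Let $p_i^t=\nabla\mathcal L_i(x^t)$ and
$$\mathbf m^t=\mathbf v^t-\mathbf p^t,\qquad\mathbf w^t=\mathbf v^{t-1}-\mathbf p^t\ \ (\mathbf w^0=0),\qquad\mathbf z^t=\mathbf g^t-\mathbf v^t.$$
Put $K=1+\kappa$, $U=\|u\|_T$, $\Delta_T=\mathbb E\mathcal L_{\mathcal H}(x^T)-\inf\mathcal L_{\mathcal H}$, and
$$N=\sigma^2\Big(\eta+\frac1{\eta T}\Big),\qquad\Lambda=r^2U^2+\frac{L\Delta_T}{\eta T}+KQ.$$
All second moments are finite by induction and Definition 1. Since $\kappa\ge\kappa_\star\ge1/h$, we have $N/h\le\kappa N\le KQ$. Hidden constants do not depend on $r\in(0,1]$, which we choose last.

### A. Key lemmas

The first lemma uses the recursions of [1], [9].

**Lemma 1** (Tracking errors). *We have*
$$\|\bar m\|_T^2+\|\bar w\|_T^2+K\|\mathbf z\|_T^2+\frac{\mathbb E\|\bar v^{T-1}\|^2}{\eta T}+\frac{\mathbb E\|\bar g^{T-1}\|^2}{\alpha T}\lesssim\Lambda,\tag{3}$$
$$\|\mathbf z\|_T\lesssim\frac\eta\alpha\Big(U+\frac\sigma{\sqrt{\eta T}}\Big)+\frac{\eta\sigma}{\sqrt\alpha}.\tag{4}$$

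*Proof.* Suppose nonnegative numbers satisfy $a_t\le(1-\lambda)a_{t-1}+s_t$ with $s_t\ge0$. Then both $T^{-1}\sum_{t<T}a_t$ and $a_{T-1}/(\lambda T)$ are at most $(a_0+\sum_{0<t<T}s_t)/(\lambda T)$. We apply this fact to each error.

Unbiasedness, smoothness and Young's inequality give
$$\mathbb E\|\mathbf m^t\|^2\le(1-\eta)\mathbb E\|\mathbf m^{t-1}\|^2+\frac{\gamma^2L^2}\eta\mathbb E\|u^{t-1}\|^2+\eta^2\sigma^2.$$
Hence $\|\mathbf m\|_T^2\le r^2U^2+N$. Since $\mathbf w^t=\mathbf m^{t-1}-(\mathbf p^t-\mathbf p^{t-1})$, also $\|\mathbf w\|_T^2\le4r^2U^2+2N$. By independence, the means obey these bounds with $N/h$ in place of $N$, and $\mathbb E\|\bar m^{T-1}\|^2/(\eta T)\le r^2U^2+N/h$.

Next, Definition 2 gives
$$\begin{aligned}\mathbb E\|\mathbf z^t\|^2&\le(1-\alpha)\big(\mathbb E\|\mathbf z^{t-1}+\eta\mathbf w^t\|^2+\eta^2\sigma^2\big)\\&\le\Big(1-\frac\alpha2\Big)\mathbb E\|\mathbf z^{t-1}\|^2+\frac{2\eta^2}\alpha\mathbb E\|\mathbf w^t\|^2+\eta^2\sigma^2.\end{aligned}$$
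As $\mathbf z^0=0$ and $\eta\le\alpha$, both $\|\mathbf z\|_T^2$ and $\mathbb E\|\mathbf z^{T-1}\|^2/(\alpha T)$ are at most
$$\frac{\eta^2}{\alpha^2}\Big(16r^2U^2+\frac{8\sigma^2}{\eta T}\Big)+\frac{10\eta^2\sigma^2}\alpha.$$
This proves (4). Because $K\eta^2\le\alpha^2$, the last display is $O(\Lambda/K)$.

Finally, smoothness gives $\mathbb E\|\bar p^T\|^2\le2L\Delta_T$, so $\mathbb E\|\bar p^{T-1}\|^2\le4L\Delta_T+2\gamma^2L^2TU^2\le4\eta T\Lambda$. The last two terms of (3) follow from $\bar v=\bar p+\bar m$ and $\bar g=\bar v+\bar z$. ∎

The next lemma avoids the triangle inequality, which would create cross terms with $b$.

**Lemma 2** (Linear trackers). *For $\mathbf y=\mathbf v$, and also for $\mathbf y=\mathbf g$ when $\mathcal C=\mathrm{Rand}_k$,*
$$\|\bar p\|_T^2\le\|\bar y\|_T^2+O(\Lambda),\qquad\kappa\|\tilde{\mathbf y}\|_T^2\le b^2+O(\Lambda).$$

*Proof.* Consider a recursion $y^t=(1-\lambda)y^{t-1}+\lambda a^t+\zeta^t$ with $y^{-1}=a^0$ and $\mathbb E[\zeta^t\mid y^{t-1},a^t]=0$. Then
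$$\mathbb E\|y^t\|^2=(1-\lambda)\mathbb E\|y^{t-1}\|^2+\lambda\mathbb E\|a^t\|^2-\lambda(1-\lambda)\mathbb E\|a^t-y^{t-1}\|^2+\mathbb E\|\zeta^t\|^2.$$
Sum over $t<T$ and write $y_-^t=y^{t-1}$. Dropping terms of the appropriate sign yields
$$\|a\|_T^2\le\|y\|_T^2+\frac{\mathbb E\|y^{T-1}\|^2}{\lambda T}+(1-\lambda)\|a-y_-\|_T^2,\tag{5}$$
$$\|y\|_T^2\le\|a\|_T^2+\frac{\mathbb E\|a^0\|^2}{\lambda T}+\frac{\|\zeta\|_T^2}\lambda.\tag{6}$$

The momentum $\mathbf v$ has this form with $\mathbf a=\mathbf p$, $\lambda=\eta$ and $\|\boldsymbol\zeta\|_T^2/\eta\le N$. Apply (5) to the means and (6) to the centered parts. Then (3) and Assumption 2 give the claim for $\mathbf v$.

With $\mathrm{Rand}_k$, the state $\mathbf g$ has this form with $\mathbf a=\mathbf v$ and $\lambda=\alpha$. Moreover,
$$(1-\alpha)\|\mathbf v-\mathbf g_-\|_T^2=\|\boldsymbol\zeta\|_T^2/\alpha=\|\mathbf z\|_T^2.$$
Apply (5) and (6) in the same way, using (3), the bound $\mathbb E\|\tilde{\mathbf v}^0\|^2\le G^2+\sigma^2$, and the claim for $\mathbf v$. ∎

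### B. Proof of Theorem 1

The quantity to bound is $\|\bar p\|_T^2$. Summing the smoothness inequality along the iterates gives
$$2\langle u,\bar p\rangle_T\le\frac{2L(\Delta-\Delta_T)}{r\eta T}+rU^2.$$
Young's inequality gives $\|\bar y\|^2\le\|u-\bar y\|^2-\frac34\|u\|^2+2\langle u,\bar p\rangle+4\|\bar y-\bar p\|^2$. For either choice of $\mathbf y$ in Lemma 2, it follows from (3) that
$$\|\bar p\|_T^2\le\|u-\bar y\|_T^2-\Big(\frac34-r\Big)U^2+\frac{2L(\Delta-\Delta_T)}{r\eta T}+O(\Lambda).\tag{7}$$

For (ii), take $\mathbf y=\mathbf g$. Definition 1 and Lemma 2 give $\|u-\bar g\|_T^2\le b^2+O(\Lambda)$.

For (i), take $\mathbf y=\mathbf v$. Definition 1 and the Cauchy–Schwarz inequality give
$$\|u-\bar v\|_T\le\sqrt\kappa\|\tilde{\mathbf v}\|_T+\sqrt\kappa\|\tilde{\mathbf z}\|_T+\|\bar z\|_T\le\sqrt\kappa\|\tilde{\mathbf v}\|_T+\sqrt K\|\mathbf z\|_T.$$
Thus $\|u-\bar v\|_T^2\le b^2+2b\sqrt K\|\mathbf z\|_T+O(\Lambda)$. By (4) and Young's inequality,
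$$2b\sqrt K\|\mathbf z\|_T\le\frac{U^2}4+O\Big(K\Big[\frac{b^2\eta^2}{\alpha^2}+\frac{b\eta\sigma}{\sqrt\alpha}+Q\Big]\Big).$$

Insert these bounds into (7). For a sufficiently small absolute $r$, the total coefficients of $U^2$ and $\Delta_T$ are nonpositive. Dropping those terms proves both parts. ∎

## Appendix B: Proof of Theorem 2

We use the problems of Section IV-A. In the noiseless examples, the Byzantine workers run Algorithm 1 on $\phi$. Then $n-f$ states coincide, and Definition 1 forces $F$ to return their common value. We denote the common gradient, momentum and state by $p^t$, $v^t$ and $g^t$, so that $x^{t+1}=x^t-\gamma g^t$. The standard basis vectors are $e_1,\dots,e_d$.

Set
$$\omega_1=\frac{\sqrt{\rho\gamma L}}{2000},\qquad\mu=\sqrt{\frac{\gamma L}\rho}=\max\Big\{1,\frac{2000\,\omega_1}\eta\Big\}.$$
Note that $\rho\le2000\,\omega_1\le\gamma L$ and $(2000\,\omega_1)^2\le\eta\gamma L$.

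### A. Key lemmas

Following Drori and Shamir [17], we prescribe a trajectory first and then fit a function to it. We use their version, which controls the minimum value, of the interpolation theorem of [16].

**Lemma 3** (Smooth interpolation [16], [17]). *Suppose finitely many triples $(x_t,a_t,\ell_t)\in\mathbb R^d\times\mathbb R^d\times\mathbb R$ satisfy, for all $t,t'$,*
$$\Big|\ell_t-\ell_{t'}-\tfrac12\langle a_t+a_{t'},x_t-x_{t'}\rangle\Big|\le\frac L4\|x_t-x_{t'}\|^2-\frac1{4L}\|a_t-a_{t'}\|^2.$$
*Then some $L$-smooth $W$ has $W(x_t)=\ell_t$, $\nabla W(x_t)=a_t$ and $\inf W=\min_t\{\ell_t-\|a_t\|^2/(2L)\}$.*

Call a differentiable curve $V:\mathbb R\to\mathbb R^d$ a *profile* if:

- it is constant on $(-\infty,0]$, and its first coordinate is always $1/4$;
- $\sum_j\sup_yV_j(y)^2\le9$;
- $\|V'\|\le10$, and $V'$ is $100$-Lipschitz.

**Lemma 4** (Realizing a momentum path). *Let $V$ be a profile, $\omega\in[\omega_1/165,\omega_1]$, and $s>0$ with $s^2\le\rho\Delta/(64\gamma)$. Put*
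$$v^t=sV(\omega t),\qquad p^t=v^{t-1}+\frac{v^t-v^{t-1}}\eta,$$
*and let $g^t$ be the $\mathrm{Top}_k$ states of $v^t$, with $g^0=v^0$. Suppose that, for all $t<T$,*
$$\langle e,g^t\rangle=0,\qquad\gamma\sum_{\tau<t}\langle v^\tau,g^\tau\rangle\le\frac\Delta4,\qquad\frac1T\sum_{\tau<T}\|v^\tau-v^{\tau-1}\|\ge\frac{s\omega}4.\tag{8}$$
*Then, for an absolute constant $c>0$,*
$$\mathcal E\ge c\mu^2s^2+\frac{2b}T\sum_{t<T}\langle e,p^t\rangle.$$

*Proof.* Each coordinate of $g^t$ is an earlier or current value of that coordinate of $v$. Hence $\|v^t\|,\|g^t\|\le3s$, and the first coordinate of $g^t$ is $s/4$. The derivative bounds give
$$\|p^t\|\le3s+\frac{10s\omega}\eta\le4\mu s\le\frac{\sqrt{L\Delta}}2,$$
$$\|p^{t+1}-p^t\|\le s\Big(10\omega+\frac{100\omega^2}\eta\Big)\le\frac{\gamma Ls}{100}.$$

Define
$$x^t=-\gamma\sum_{\tau<t}g^\tau,\qquad a_t=p^t+be,\qquad\ell_t=-\gamma\sum_{\tau<t}\langle p^{\tau+1},g^\tau\rangle.$$
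Let $j=t-t'>0$. Since $\langle e,x^t\rangle=0$, the left side in Lemma 3 equals
$$\gamma\Big|\sum_{\tau=t'}^{t-1}\Big\langle p^{\tau+1}-\frac{p^t+p^{t'}}2,g^\tau\Big\rangle\Big|\le\frac3{200}L\gamma^2s^2j^2.$$
The first coordinate gives $\|x^t-x^{t'}\|\ge\gamma sj/4$. So the right side is at least $\frac14(\frac1{16}-10^{-4})L\gamma^2s^2j^2$, which is larger. Lemma 3 yields a function $W$.

To bound its initial gap, note that a refresh never increases the error:
$$\|v^{\tau+1}-g^{\tau+1}\|^2\le\|v^\tau-g^\tau\|^2+\|v^{\tau+1}\|^2-\|v^\tau\|^2-2\langle v^{\tau+1}-v^\tau,g^\tau\rangle.$$
Summing gives $\sum_{\tau<t}\langle v^{\tau+1}-v^\tau,g^\tau\rangle\le9s^2/2$. With (8), this shows $-\ell_t\le\Delta/4+9\gamma s^2/(2\eta)\le\Delta/2$. Since $\|a_t\|^2\le L\Delta$, we get $W(0)-\inf W\le\Delta$.

Take $\phi=W-b\langle e,\cdot\rangle$, so that $\mathcal L_{\mathcal H}=W$. We have $v^0=p^0$ and $v^t=(1-\eta)v^{t-1}+\eta p^t$. By induction, Algorithm 1 follows the prescribed trajectory.

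Finally, $\|p^t\|\ge s/4$, and so $\|v^t-v^{t-1}\|/\eta\le\|p^t\|+3s\le13\|p^t\|$. By (8), the average of $\|p^t\|$ is $\gtrsim s\max\{1,\omega/\eta\}\gtrsim\mu s$. Jensen's inequality and (2) finish the proof. ∎

**Lemma 5** (Residuals of a slow signal). *Suppose $g^0=v^0$, each coordinate of $v^t$ changes by at most $\nu$ per round, and $P$ is an integer with $Pk\ge d$. Then every coordinate of every $\mathrm{Top}_k$ residual has magnitude at most $2P\nu$.*

*Proof.* Suppose coordinate $j$ exceeds this bound in round $t$. Then $t>2P$, and $j$ is not refreshed in rounds $t-P,\dots,t-1$, although its residual there exceeds $P\nu$ in magnitude. Every coordinate refreshed in those rounds therefore also has a residual larger than $P\nu$, so none is refreshed twice. This gives $Pk\ge d$ distinct coordinates other than $j$, a contradiction. ∎

**Lemma 6** (Trimming bias). *If $F$ is CWTM, $f\le n/3$ and $\rho T\ge8$, then $\mathcal E\gtrsim\kappa_\star\eta\sigma^2$.*

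*Proof.* Take $\phi(x)=\frac L2(x_1^2+x_d^2)$ and $e=e_d$. Let $m=\lfloor h/f\rfloor\ge2$, $\theta=\eta/(8m)$ and $a=\sigma/\sqrt\theta$. Every honest gradient has noise $a(B_i^t-\theta)e_1$, with independent $B_i^t\sim\mathrm{Bernoulli}(\theta)$. Byzantine workers use the loss $-Mx_1$, with $M$ large enough that their first coordinates are the smallest in all $T$ rounds.

Only the first coordinate changes, so $\mathrm{Top}_k$ is exact. In that coordinate, honest state $i$ equals $w^t+a(Y_i^t-\theta)$, where $w^t$ and $Y_i^t$ are the momentum averages of $Lx_1^t$ and $B_i^t$. CWTM returns $w^t+\beta^t$, where $\beta^t$ is the mean of the $h-f$ smallest values of $a(Y_i^t-\theta)$. As $\mathbb EY_i^t=\theta$, we always have $\mathbb E\beta^t\le0$.

Let $t\ge1/\eta$, and form $f$ disjoint groups of $m$ honest workers. By Markov's inequality, the first member of a group has $Y_i^t\le\eta/8$ with probability at least $1/2$. Independently, with probability at least $1-\exp(-1/32)$, another member drew a one in the last $\lceil1/(2\eta)\rceil$ rounds and so has $Y_i^t\ge\eta/2$. The expected group maximum is therefore at least $\theta+c\eta$ for an absolute $c>0$. The $f$ largest values sum to at least the sum of the group maxima, so
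$$-\mathbb E\beta^t\ge c\kappa_\star\eta a\gtrsim\sqrt{\kappa_\star\eta}\,\sigma.$$

Put $S=T^{-1}\sum_{t<T}|\mathbb E\,Lx_1^t|$, and choose $t\in[T/2,T)$ with $|\mathbb E\,Lx_1^t|\le3S$. Since $w^0=0$, we have $\sum_{\tau<t}|\mathbb Ew^\tau|\le TS$. The identity $x_1^t=-\gamma\sum_{\tau<t}(w^\tau+\beta^\tau)$ now gives
$$T\sqrt{\kappa_\star\eta}\,\sigma\lesssim TS+\frac{3S}{\gamma L}\le2TS.$$
By (2) and Jensen's inequality, $\mathcal E\ge S^2$. ∎

### B. Proof of Theorem 2

We first use noiseless problems to prove
$$\mathcal E\gtrsim\min\Big\{L\Delta,\ \frac{L\Delta}{\rho T}+\frac{L\Delta}{\alpha T}+\frac b\alpha\sqrt{\frac{\rho L\Delta}T}\Big\}.\tag{9}$$
Let $C_0=4\cdot10^6$ and $q=\lceil1/(4\alpha)\rceil$. Then $4qk\ge d$, and $3qk+2\le d$ because $d\ge20k$.

**Case 1: $\rho T\le C_0$.** Take $s^2=L\Delta$, $e=e_d$ and $\phi(x)=H_s(x_1)+\frac L2x_d^2$. The initial gap is $(s^2+b^2)/(2L)\le\Delta$, and $\mathrm{Top}_k$ is exact. Put $y_t=Lx_1^t/s$. Call $t$ *costly* if $y_t\notin(\frac12,\frac32)$. At such times (2) is at least $s^2/4$, and it is never negative.

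Until $y_t$ exceeds $1/2$, it grows by at most $\gamma L$ per round. So every $t\le1/(2\gamma L)$ is costly, which gives $\mathcal E\gtrsim L\Delta$ if $\rho=\gamma L$.

Suppose instead $\rho=\eta$. For $t\le1/(4\eta)$, the first coordinate of the momentum is at most $-s+2s\eta t\le-s/2$. Thus $y_t$ grows by at least $\gamma L/2$ per round, and at most $1+2/(\gamma L)$ of these times are not costly. They are preceded by at least $\max\{1,1/(2\gamma L)\}$ costly times. Hence at least $\frac16\min\{T,1/(4\eta)\}\gtrsim T$ times are costly, and again $\mathcal E\gtrsim L\Delta$.

**Case 2: $\gamma L\ge7$.** Take $s^2=L\Delta/4$, $e=e_d$, $\lambda=\frac{2\pi}\gamma\lfloor\frac{\gamma L}{2\pi}\rfloor\in[L/2,L]$ and
$$\phi(x)=-\frac{s^2}\lambda\sin\frac{\lambda x_1}s+\frac L2x_d^2.$$
The initial gap is at most $\Delta$. The iterates are $x^t=\gamma st\,e_1$, and $\nabla\phi(x^t)=-se_1$ at all of them. So $\mathcal E\ge L\Delta/4$.

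In the two remaining cases, $\rho T>C_0$ and $\gamma L<7$. Every $\omega$ allowed in Lemma 4 then satisfies $\omega T\ge12$. We use the ramp
$$\chi(y)=6y^2-8y^3+3y^4\quad(0\le y\le1),$$
extended by $0$ on the left and $1$ on the right. It is strictly increasing on $[0,1]$ and has $\int_0^1\chi=3/5$. Its derivative is at most $2$ and is $12$-Lipschitz.

**Case 3: $\omega_1<1/q$.** Here two slowly rotating blocks occupy all the slots. Choose disjoint blocks $A,B,E$ of $qk$ coordinates each, avoiding coordinate 1. Let $e_A,e_B,e$ be their normalized indicators. Set
$$\omega=\frac{\omega_1}{165},\qquad s^2=\frac\Delta{64\gamma T},\qquad\vartheta(y)=\int_{-\infty}^y\min\{\max\{z,0\},1\}\,dz,$$
$$V(y)=\tfrac14e_1+\cos\vartheta(y)\,e_A+\sin\vartheta(y)\,e_B+\frac{q\omega}4\chi(y-2)\,e.$$
This is a profile. Each coordinate of $v^t$ changes by at most $\nu=s\omega/\sqrt{qk}$ per round. By Lemma 5, all residuals have magnitude at most $8q\nu$.

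We claim that $g^t$ vanishes on $E$. This is clear while $\omega t\le2$. Let $\omega t>2$, and assume the claim for earlier rounds.

Between rounds $t-33q$ and $t$, the angle advances by $\omega$ per round and by less than $1/5$ in total. One of $|\sin\vartheta|$ and $|\cos\vartheta|$ therefore stays above $1/2$. So in one of the blocks $A,B$, every coordinate of $v$ moves monotonically by at least $\nu/2$ per round.

Each coordinate of that block is refreshed in some round among $t-33q,\dots,t-1$, since otherwise its residual would change by more than $16q\nu$. At most $(q-1)k$ of them are refreshed in the last $q-1$ of these rounds. Hence at least $k$ have residuals of magnitude at least $q\nu/2$ in round $t$. The residuals on $E$ are at most $q\nu/4$, so no coordinate of $E$ is refreshed. This proves the claim.

The second condition in (8) follows from $\langle v^\tau,g^\tau\rangle\le9s^2$. For the third, note that at least half of the rounds have $\omega(t-1)\ge3$. In these rounds $\|v^t-v^{t-1}\|\ge s\omega/2$, and also $\langle e,p^t\rangle=sq\omega/4$. In all other rounds $\langle e,p^t\rangle\ge0$. Lemma 4 gives
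$$\mathcal E\gtrsim\mu^2s^2+bsq\omega\gtrsim\frac{L\Delta}{\rho T}+\frac b\alpha\sqrt{\frac{\rho L\Delta}T}.$$
Since $\rho\le2000\,\omega_1<8000\,\alpha$, this proves (9).

**Case 4: $\omega_1\ge1/q$.** Here the states lag so much that the method makes no sustained descent. Let $P=\lceil1/\omega_1\rceil$, so that $22\le P\le\min\{q,4000/\rho\}$. Set $\omega=1/P$, $s^2=10^{-6}\rho\Delta/\gamma$ and $e=e_d$.

Choose disjoint blocks $A,B,Z$ of sizes $Pk$, $Pk$ and $(P-1)k$, avoiding coordinates $1$ and $d$. Define $a(y)=1-2\chi(y)$ for $y\le2$, and $a(y+2)=-a(y)$ for $y\ge0$. Then
$$V(y)=\tfrac14e_1+\frac{a(y)\mathbf 1_A+a(y-1)\mathbf 1_B+(2\chi(2y)-2)\mathbf 1_Z}{\sqrt{Pk}}$$
is a profile. Blocks $A$ and $B$ take turns: one changes sign over $P$ rounds while the other rests. Measure residual magnitudes in units of $s/\sqrt{Pk}$.

In rounds $1\le t<P$, the coordinates of $Z$ not yet refreshed have residual $2\chi(2t/P)$, which exceeds all others. These rounds therefore refresh each coordinate of $Z$ once. From round $P$ on, $v^t$ vanishes on $Z$ and the residuals there stay below $2$.

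Now let $t=jP+i$ with $j\ge1$ and $0\le i<P$. By induction, the resting block has residual $2$ on its coordinates not yet refreshed in this period. The moving block has residual $2\chi(i/P)<2$. So round $t$ refreshes $k$ new coordinates of the resting block, and that block is fully refreshed before it moves again. It follows that
$$\frac{\langle v^t,g^t\rangle}{s^2}=\frac1{16}+\Big(\frac{2(i+1)}P-1\Big)+\Big(1-2\chi\Big(\frac iP\Big)\Big).$$
The average over $i$ is at most $\frac1{16}-\frac15+\frac3P<0$.

Only the first period and one incomplete period can thus contribute positively to the sum in (8). That sum is at most $18\gamma Ps^2\le\Delta/4$. The path $v^t$ has length at least $2s$ per period, and $\langle e,g^t\rangle=\langle e,p^t\rangle=0$. Lemma 4 gives $\mathcal E\gtrsim\mu^2s^2\gtrsim L\Delta$. This completes the proof of (9).

**Adding the noise terms.** If $\rho T\le C_0$, Case 1 already proves the theorem. Otherwise (9) gives $L\Delta/(\rho T)\lesssim\mathcal E$. For $\sigma>0$, Proposition 1 then yields
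$$\mathcal E\gtrsim2bD+D^2\gtrsim\min\Big\{L\Delta,\ \frac{b\eta\sigma}{\sqrt\alpha}+\frac{\eta^2\sigma^2}\alpha\Big\}.$$
Together with (9), this is (1). Lemma 6 supplies the additional term for CWTM. ∎

## References

[1] C. Liu, Y. Li, Y. Yi, and K. H. Johansson, "Byzantine-robust and communication-efficient distributed learning via compressed momentum filtering," arXiv preprint, Sep. 2024.

[2] S. P. Karimireddy, L. He, and M. Jaggi, "Byzantine-robust learning on heterogeneous datasets via bucketing," in *Proc. ICLR*, 2022.

[3] Y. Allouah, S. Farhadkhani, R. Guerraoui, N. Gupta, R. Pinot, and J. Stephan, "Fixing by mixing: A recipe for optimal Byzantine ML under heterogeneity," in *Proc. AISTATS*, 2023.

[4] S. P. Karimireddy, L. He, and M. Jaggi, "Learning from history for Byzantine robust optimization," in *Proc. ICML*, 2021.

[5] D. Yin, Y. Chen, K. Ramchandran, and P. Bartlett, "Byzantine-robust distributed learning: Towards optimal statistical rates," in *Proc. ICML*, 2018.

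[6] Q. Shi, J. Peng, K. Yuan, X. Wang, and Q. Ling, "Optimal complexity in Byzantine-robust distributed stochastic optimization with data heterogeneity," arXiv:2503.16337, 2025.

[7] B. Ruan, X. Wang, and Y.-F. Liu, "Byzantine-robust distributed SGD: A unified analysis and tight error bounds," arXiv:2604.10179, 2026.

[8] P. Richtárik, I. Sokolov, and I. Fatkhullin, "EF21: A new, simpler, theoretically better, and practically faster error feedback," in *Proc. NeurIPS*, 2021.

[9] I. Fatkhullin, A. Tyurin, and P. Richtárik, "Momentum provably improves error feedback!" in *Proc. NeurIPS*, 2023.

[10] Y. Gao, R. Islamov, and S. Stich, "EControl: Fast distributed optimization with compression and error control," arXiv:2311.05645, 2023.

[11] X. Huang, Y. Chen, W. Yin, and K. Yuan, "Lower bounds and nearly optimal algorithms in distributed learning with communication compression," in *Proc. NeurIPS*, 2022.

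[12] D. Berg Thomsen, A. Taylor, and A. Dieuleveut, "A tight theory of error feedback algorithms in distributed optimization," arXiv:2605.31594, 2026.

[13] A. Rammal, K. Gruntkowska, N. Fedin, E. Gorbunov, and P. Richtárik, "Communication compression for Byzantine robust learning: New efficient algorithms and improved rates," in *Proc. AISTATS*, 2024.

[14] Y. Li, C. Liu, and Y. Yi, "Accelerating Byzantine-robust distributed learning with compressed communication via double momentum and variance reduction," arXiv:2603.15144, 2026.

[15] D. Gupta, A. Honsell, C. Xu, N. Gupta, and G. Neglia, "Reconciling communication compression and Byzantine-robustness in distributed learning," arXiv:2508.17129, 2025.

[16] A. B. Taylor, J. M. Hendrickx, and F. Glineur, "Exact worst-case performance of first-order methods for composite convex optimization," *SIAM J. Optim.*, vol. 27, no. 3, 2017.

[17] Y. Drori and O. Shamir, "The complexity of finding stationary points with stochastic gradient descent," in *Proc. ICML*, 2020.
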